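\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}{Definition}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{The norms on $\R^d$ whose balls have small Vapnik-Chervonenkis dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Euclidean balls in $\R^d$ have Vapnik-Chervonenkis (VC) dimension $d+1$. We
prove that for $d\geqslant3$ the balls of every non-Euclidean norm have larger
VC dimension. We then prove an inverse theorem for piecewise smooth norms. If
the VC dimension is $d+k$, with $k$ at most a small constant times $d$, then the
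unit ball is a body of revolution with a polynomial profile and an axis of
dimension $O(k)$, cut by $O(k)$ slabs.
\end{abstract}

\begin{keyword}
Vapnik-Chervonenkis dimension \sep normed spaces \sep characterizations of
ellipsoids \sep discrete geometry
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{intro}

The Vapnik-Chervonenkis (VC) dimension \cite{vc} determines how much data is
needed to learn a family of sets, and the balls of a norm are among the most
basic such families. Write $\vc(K)$ for the VC dimension of the balls of the
norm on $\R^d$ with unit ball $K$. Dudley \cite{dudley} showed that $\vc(K)=d+1$
when the norm is Euclidean, that is, comes from an inner product, and Pestov
\cite{pestov} suggested that this might hold for every norm. It holds in the
plane \cite{naszodi,bhusal}. However, Despres \cite{despres} found the value
$\lfloor(3d+1)/2\rfloor$ for cubes (see also \cite{gomez}), and from dimension
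three onwards the value can be infinite \cite{naszodi,bhusal}. Recently Bhusal
et al.\ \cite{bhusal} placed the value for the $\ell^1$ norm between
$5\lfloor d/3\rfloor$ and $O(d\log d)$, and left open whether some norm has
$\vc(K)\leqslant d$. Beyond the plane, all of these results concern particular
norms. Here we work in the opposite direction and recover the norm from its VC
dimension.

We first show that $\vc(K)\geqslant d+1$ for every norm, and that for
$d\geqslant3$ equality holds only for Euclidean norms (Theorem \ref{euclid}).
Our main result (Theorem \ref{main}) describes the norms that come close to this
minimum. Suppose that the norm is piecewise smooth and that $\vc(K)=d+k$, with
$k/d$ below a certain absolute constant. Then in suitable linear coordinates the
open unit ball is a connected component of a set
\begin{equation}
\label{model}
\{(y,z)\in\R^m\times\R^{d-m} : |y|^2<P(z),\ |\ell_i(z)|<1
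\text{ for } 1\leqslant i\leqslant s\}.
\end{equation}
Here $|y|$ is the Euclidean length, the $\ell_i$ are linear, $d-m$ and $s$ are
$O(k)$, and $P$ is a polynomial whose translates and dilates span a space of
dimension $O(k)$. Conversely, if the open unit ball equals such a set then
$\vc(K)=d+O(k)$ (Theorem \ref{upper}). The converse combines the linear algebra
that works for Euclidean balls with the use of extremal points that works for
cubes, so our result says that these are essentially the only two reasons for
the VC dimension to be close to $d$. Two questions remain. We have not been able
to remove piecewise smoothness from Theorem \ref{main}, although it is used only
in Lemma \ref{layers}. We also do not know whether the converse holds when
\eqref{model} has further components.

We now fix our terms, referring to \cite{schneider} for standard facts about
convex sets. A \emph{pattern} on points $x_1,\dotsc,x_M$ is a vector
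$\sigma\in\{-1,1\}^M$. A set \emph{carves out} $\sigma$ if it contains exactly
those $x_j$ with $\sigma_j=1$, and a family of sets \emph{shatters} the points
if its members carve out every pattern.

\begin{defn}
For a convex body $D$, let $\vc(D)$ be the supremum of the numbers of points
shattered by the sets $c+rD$ with $r>0$.
\end{defn}

Open and closed balls carve out the same patterns, and we use both. A convex
body is \emph{smooth} if it has just one supporting hyperplane at each boundary
point. We write $K^\circ$ for the dual unit ball. Faces are nonempty and proper
but need not be exposed, and an \emph{edge} is a face of dimension one.

\begin{defn}
A norm is \emph{piecewise smooth} if the norming functionals of each unit vector
form a polytope.
\end{defn}

This class contains all smooth norms and all polyhedral norms, and it is closed
under finite sums and maxima. We begin with the upper bound for the sets
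\eqref{model}, then characterize Euclidean norms, and then obtain in turn the
rotational symmetry and the polynomial in the main theorem.

One piece of linear algebra is used throughout. Vectors $a_1,\dotsc,a_M$
\emph{realize} $\sigma$ if there is a $c$ with $\sigma_j\ip{a_j}{c}>0$ for all
$j$. By Gordan's theorem, they fail to do so exactly when they have a nonzero
dependence $\sum\lambda_ja_j=0$ that \emph{conforms} to $\sigma$, meaning that
$\sigma_j\lambda_j\geqslant0$ for all $j$.

\section{Establishing an upper bound for the model bodies}

Write $P_{v,r}(z)=r^2P((z-v)/r)$ for $r>0$, and define the \emph{rank} of a
polynomial $P$ to be the dimension of the span of all the $P_{v,r}$.

\begin{thm}
\label{upper}
If the open unit ball is the set \eqref{model} and $P$ has rank $N$, then
$\vc(K)\leqslant m+N+2s$.
\end{thm}

\begin{proof}
Let $S$ be shattered by open balls. As in \cite{despres}, select for each $i$ a
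point of $S$ that maximizes $\ell_i$ and one that minimizes it, and let $S_0$ be
the set of selected points. Each subset of $S\setminus S_0$ is carved out by a
ball that contains $S_0$, and the slabs of such a ball contain all of $S$. If
the ball has centre $(c,v)$ and radius $r$, its trace on $S$ is therefore given
by
\[
\bigl(2\ip{c}{y}-|c|^2+P_{v,r}(z)\bigr)-|y|^2>0.
\]
The span of the $P_{v,r}$ is closed under differentiation and so contains the
constants. Thus the functions in parentheses lie in a vector space of dimension
$m+N$. If $f$ is fixed and $h$ ranges over an $n$-dimensional space of
functions, the sets $\{f+h>0\}$ have VC dimension $n$ \cite{wenocur}. Hence
$|S\setminus S_0|\leqslant m+N$.
\end{proof}

For example, the product of a Euclidean ball in $\R^{d-s}$ with $[-1,1]^s$ has
VC dimension at most $d+s+1$. So the bound $O(k)$ on the dimension of the axis
in our main theorem is of the right order.

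\section{Establishing the characterization of Euclidean norms}

We treat corners first. Let $h_F(c)=\max_{u\in F}\ip{u}{c}$. The next lemma
rests on the known fact that the support functions of faces of $K^\circ$ are
limits of normalized distance functions (see \cite{walsh}).

\begin{lem}
\label{limit}
Let $F_1,\dotsc,F_M$ be faces of $K^\circ$ and let $\beta_1,\dotsc,\beta_M$ be
real numbers. If the functions $h_{F_j}(c)-\beta_j-r$ of
$(c,r)\in\R^d\times\R$ take every pattern of nonzero signs, then
$\vc(K)\geqslant M$.
\end{lem}

\begin{proof}
Call a function $\phi$ \emph{attainable} if, for every finite set $Y$ and every
$\eps>0$, for all large $R$ there is a point $p$ with
$\bigl|\|c-p\|-R-\phi(c)\bigr|<\eps$ for $c\in Y$. Attainability is preserved by
translating the argument, adding a constant, and taking pointwise limits. If
$F'$ is the part of a compact convex set $F$ on which $\ip{\cdot}{x}$ is
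maximal, then
\[
h_F(Rx+c)-Rh_F(x)\to h_{F'}(c)\qquad\text{as }R\to\infty.
\]
Taking $F=K^\circ$ and $\|x\|=1$ shows that exposed faces of $K^\circ$ have
attainable support functions. The same formula passes attainability from a face
to its own exposed faces, and every face is reached in finitely many such steps.

Now choose one pair $(c,r)$ for each pattern, and approximate the functions
$h_{F_j}-\beta_j$ at these $c$ using a common large $R$. The balls with centres
$c$ and radii $R+r$ shatter the resulting points $p_j$.
\end{proof}

Part (a) below adapts the constructions for cubes in \cite{despres,naiman},
which obtain three points or sets from every two dimensions.

\begin{lem}
\label{corners}
(a) If $K^\circ$ has $t\geqslant0$ edges whose $2t$ endpoints are linearly
independent, then $\vc(K)\geqslant d+t$. If also $2t<d$, then
$\vc(K)\geqslant d+t+1$.

(b) If $K^\circ$ has a face that is not a simplex, then $\vc(K)\geqslant d+2$.
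\end{lem}

\begin{proof}
(a) Extend the endpoints to a basis consisting of extreme points of $K^\circ$,
and use their values at $c$ as the coordinates of $c$. Put $r=0$. If $a$ and $b$
are the coordinates belonging to an edge, Lemma \ref{limit} lets us use the
three functions
\[
\max(a,b)-1,\qquad \max(-a,-b)-1,\qquad b.
\]
They take all eight patterns at the points $\pm(0,\frac12)$, $\pm(2,\frac12)$,
$\pm(-2,\frac12)$ and $\pm(-2,2)$. Together with the other $d-2t$ coordinates
this gives $d+t$ functions taking every pattern. If $e$ is one of those other
coordinates, we may add one more function, since $e-r$ and $-e-r$ take all four
patterns with $e$ and $r$ arbitrarily small.

(b) Choose affinely independent extreme points $u_0,\dotsc,u_d$ of $K^\circ$
such that $u_0,\dotsc,u_q$ lie in the face $F$ and span its affine hull. Since
$F$ is not a simplex, it contains an affine combination
$\sum_{i\leqslant q}\lambda_iu_i$ with a negative coefficient, say $\lambda_0$.
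The functions $\xi_i=\ip{u_i}{c}-r$ are linear coordinates on $\R^d\times\R$.
The further function $h_F(c)-1-r$ is negative near the origin. It is at least
$\max(\xi_0,\sum\lambda_i\xi_i)-1$, so it is positive when the other coordinates
are fixed and $|\xi_0|$ is large. It therefore takes both signs in every open
orthant.
\end{proof}

For smooth bodies we use two kinds of homothets, namely those close to the body
and those so large that they act as half-spaces. We place the points so that
each kind carves out the patterns that the other misses.

\begin{lem}
\label{rank}
Let $D\subset\R^m$ be a smooth convex body with $0$ in its interior and with
gauge $g$, and let $s$ be an integer with $1\leqslant s\leqslant m/3$. Suppose
that for some linear subspace $E\neq0$ the set $\nabla g(E\setminus\{0\})$ has
affine dimension at least $\dim E+s$. Then $\vc(D)\geqslant m+1+s$.
\end{lem}

\begin{proof}
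Let $A$ be the linear space parallel to the affine hull of these gradients.
Choose a subspace $E'\supset E+A^\perp$ of dimension $n=m-s$, and let
$G=\nabla g(E'\cap\bd D)$. If $\ip{\cdot}{w}$ is constant on $G$, then
$w\in A^\perp\subset E'$. This forces $w=0$, since otherwise
$\ip{\nabla g(w)}{w}>0>\ip{\nabla g(-w)}{w}$. So $G$ affinely spans $\R^m$.

Orthogonal projection to $E'$ maps the compact set $G$ onto the boundary of the
polar of $D\cap E'$ in $E'$. It is injective on $G$, because if $\nabla g(x)$
and $\nabla g(x')$ agree on $E'$ then both support $D$ at $x'$. It is thus a
homeomorphism. It follows that finitely many affine subspaces of dimension at
most $n-2$ cannot cover a nonempty open subset of $G$, and the same is true of
$E'\cap\bd D$.

Let $M=m+1+s$. Choosing the gradients one at a time, we find
$x_1,\dotsc,x_M\in E'\cap\bd D$ such that the vectors $u_j=\nabla g(x_j)$
affinely span $\R^m$ and any $n$ of them are affinely independent. After a small
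perturbation, any $n$ of the $x_j$ are affinely independent as well. So a
nonzero affine dependence of either list has at least $n+1$ nonzero entries, and
$n+1>M/2$.

The affine dependences of the $u_j$ form a subspace $U\subset\R^M$ of dimension
$s$. Choose $\xi_1,\dotsc,\xi_M\in(E')^\perp\cong\R^s$ to be the columns of a
matrix whose rows span $U$. Every affine dependence $\mu$ of the points
$x_j+\xi_j$ is then an affine dependence of the $x_j$ and is orthogonal to $U$.
If such a $\mu\neq0$ and some nonzero $\lambda\in U$ conformed to the same
pattern, their supports would meet and we would have $\ip{\lambda}{\mu}>0$.
Hence every pattern is realized by the vectors $(u_j,1)$ or by the vectors
$(x_j+\xi_j,1)$.

Put $p_j=(x_j+\eps\xi_j)/g(x_j+\eps\xi_j)$. As $\eps\to0$ we have
$\nabla g(p_j)\to u_j$, and the linear map that fixes $E'$ and multiplies
$(E')^\perp$ by $1/\eps$ sends $p_j$ to a point tending to $x_j+\xi_j$. So for
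small $\eps$ every pattern is realized by the vectors $(\nabla g(p_j),1)$ or by
the vectors $(p_j,1)$. In the first case, if $(c,r)$ realizes the pattern, then
$\delta c+(1+\delta r)D$ carves it out for small $\delta>0$. In the second case
the pattern is given by the signs of $\beta-\ip{\nabla g(x)}{p_j}$ for some
$\beta\in\R$ and $x\in\bd D$, since the gradients take every direction. Then
$-Rx+(R+\beta)D$ carves it out for large $R$.
\end{proof}

We also need Kakutani's theorem \cite{kakutani} (see also \cite{amir}): a real
normed space of dimension at least three is Euclidean if every two-dimensional
subspace is the range of a projection of norm one. For a smooth norm $g$, a
two-dimensional subspace $E$ has such a projection if the gradients at its
nonzero points span a two-dimensional space $N$. Indeed,
$g(x+w)\geqslant\ip{\nabla g(x)}{x+w}=g(x)$ for nonzero $x\in E$ and
$w\in N^\perp$, so we may project along $N^\perp$.

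\begin{thm}
\label{euclid}
Every norm on $\R^d$ satisfies $\vc(K)\geqslant d+1$. For $d\geqslant3$,
equality holds if and only if the norm is Euclidean.
\end{thm}

\begin{proof}
The inequality is Lemma \ref{corners}(a) with $t=0$, and Euclidean norms give
equality by Theorem \ref{upper}. Suppose that $d\geqslant3$ and $\vc(K)=d+1$.
The endpoints of an edge of $K^\circ$ are linearly independent, so by Lemma
\ref{corners} there are no edges and every face is a simplex. Thus every face is
a point, and $K$ is smooth. By Lemma \ref{rank} with $s=1$, the gradients on any
two-dimensional subspace have affine dimension two. They form a symmetric set,
so their linear span has dimension two, and Kakutani's theorem applies.
\end{proof}

\section{Establishing rotational symmetry}

We begin with smooth bodies, which need not be symmetric.

\begin{lem}
\label{smooth}
Let $D\subset\R^m$ be a smooth convex body with $0$ in its interior and with
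gauge $g$. Suppose that $\vc(D)\leqslant m+s$, where $s$ is a positive integer
and $m\geqslant3s+3$. Then there is a linear projection $\psi$ onto a subspace
$W$ of codimension at most $3s$ such that $g$ is a Euclidean norm on $W$, and
$g(x)$ depends only on $g(\psi x)$ and $x-\psi x$.
\end{lem}

\begin{proof}
For a subspace $E$, let $N(E)$ be the linear span of
$\nabla g(E\setminus\{0\})$ and put $\delta(E)=\dim N(E)-\dim E$. Lemma
\ref{rank} gives $\delta(E)\leqslant s$. Among the subspaces with
$\dim E\leqslant2\delta(E)$, which include $0$, choose one that maximizes
$\delta(E)$. Then $W=N(E)^\perp$ has codimension at most $3s$. Let $\theta(x)$
be the restriction to $W$ of the differential of $g$ at $x\neq0$. For every
subspace $G$ of dimension one or two,
\begin{equation}
\label{planes}
\dim\operatorname{span}\theta(G\setminus\{0\})\leqslant\dim G,
\end{equation}
since otherwise $\delta(E+G)\geqslant\delta(E)+1$, contrary to the choice of
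$E$.

For nonzero $w\in W$, \eqref{planes} shows that $\theta(-w)$ is a multiple of
$\theta(w)$, and evaluation at $w$ gives $\theta(-w)/g(-w)=-\theta(w)/g(w)$. So
$g(-w)/g(w)$ has zero differential on $W\setminus\{0\}$. It is a constant equal
to its own reciprocal, and hence $g$ is a norm on $W$. By \eqref{planes} and
Kakutani's theorem this norm is Euclidean. We use it to identify $W$ with its
dual, so that $\theta(w)=w/g(w)$.

Fix a coset of $W$ other than $W$. For $x$ and $x'$ in it, \eqref{planes} shows
that $\theta(x)$, $\theta(x')$ and $x-x'$ are linearly dependent. Thus any two
of the lines $x+\R\theta(x)$ with $\theta(x)\neq0$ are coplanar. These lines
take all directions, because $g$ has compact sublevel sets. Three of them with
independent directions meet pairwise and are not coplanar, so they pass through
one point $o$. Every other line passes through $o$ too, or else the plane
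through it and $o$ would contain all three. Put $\psi(x)=x-o$ on this coset, and
$\psi(w)=w$ on $W$. Then $g$ is constant on the spheres about $o$ in the coset.
Moreover, outside a bounded part of each coset, $\theta(x)$ is a nonzero
multiple of $\psi(x)$.

It remains to show that the positively homogeneous map $\psi$ is additive. The
vector $e=\psi(x_1+x_2)-\psi(x_1)-\psi(x_2)$ depends only on the cosets of $x_1$
and $x_2$. Given independent $w_1,w_2\in W$, choose representatives with
$\psi(x_i)=Rw_i$, where $R$ is large. Applying \eqref{planes} to $x_1$, $x_2$
and $x_1+x_2$ shows that $e\in\operatorname{span}(w_1,w_2)$. Since
$\dim W\geqslant3$ and the $w_i$ are arbitrary, $e=0$.
\end{proof}

From now until Theorem \ref{main}, the norm is piecewise smooth, $\vc(K)=d+k$,
and $d\geqslant Ck$. Note that $k\geqslant1$. Call a subspace of $\R^d$
\emph{large} if its codimension is $O(k)$. All implied constants are absolute
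and independent of $C$. We choose $C$ last, so that the large subspaces below
have dimension greater than the quantities of size $O(k)$ with which they are
compared.

Our plan is to cut $K$ into smooth slices, apply Lemma \ref{smooth} to each, and
show that the resulting symmetries fit together.

\begin{lem}
\label{layers}
There is a subspace $V$ of codimension at most $2k$ such that $K\cap(x+V)$ is a
smooth convex body in $x+V$ for every $x\in\inter K$.
\end{lem}

\begin{proof}
Take a maximal family of edges of $K^\circ$ with linearly independent endpoints,
and let $V$ be the common kernel of those endpoints. The family has at most $k$
members by Lemma \ref{corners}. By maximality, the endpoints of any edge have
linearly dependent restrictions to $V$.

Let $x'$ be a unit vector in $x+V$. Its norming functionals are all positive on
$x'-x\in V$. They form a polytope, whose graph is connected and whose edges are
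edges of $K^\circ$. So their restrictions to $V$ are positive multiples of each
other. By the Hahn-Banach theorem they account for all supporting hyperplanes of
$K\cap(x+V)$ at $x'$.
\end{proof}

We call these sections the \emph{layers} of $K$, and define the layers of any
ball in the same way. A homothety of $x+V$ extends to $\R^d$, so each layer has
VC dimension at most $d+k\leqslant\dim V+3k$. Lemma \ref{smooth} therefore
applies to it with $s=3k$, with any of its relative interior points as origin.

A \emph{crossing} of two balls $B$ and $B'$ is a point $x\in\bd B\cap\bd B'$
such that $x+V$ meets both interiors. At a crossing the two layers have outer
normals, which are functionals on $V$ determined up to positive factors.

\begin{lem}
\label{crossing}
Suppose that a coset of a large subspace $L\subset V$ meets the interiors of $B$
and $B'$, and cuts them in two balls of one Euclidean norm on $L$ whose bounding
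spheres share more than one point. Then there is a large subspace of $V$ on
which the two normals are linearly dependent at every crossing of $B$ and $B'$.
\end{lem}

\begin{proof}
Let $H\subset L$ be the hyperplane orthogonal to a line through the centres of
the two spheres. The spheres share a sphere of positive radius that is parallel
to $H$ and centred on this line. So every nonzero functional on $H$ is, up to
positive factors, the restriction of both normals at some crossing.

Let $n=\dim H$ and $t=d+k+1-n=O(k)$. Suppose that there are $t$ crossings whose
$2t$ normals are linearly independent on $H$, so that $2t\leqslant n$. Let $A$
and $A'$ be the subspaces of $H^*$ spanned by the normals of $B$ and of $B'$,
respectively. Give $H^*$ an inner product in which $A\perp A'$. For a generic
orthonormal basis $f_1,\dotsc,f_n$, every nonzero vector of $A$ or $A'$ has
fewer than $t$ zero coordinates. Adjoin $n$ crossings at which both normals
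restrict to $f_1,\dotsc,f_n$.

If a pattern on these $n+t$ points is not realized on $H$ by the normals of $B$,
a conforming dependence gives a nonzero vector $\sum\lambda_if_i\in A$ whose
coefficients conform to the pattern on the adjoined points. If the normals of
$B'$ also fail, we get such a vector in $A'$. The two vectors have a common
nonzero coordinate and hence a positive inner product, which is impossible. So
every pattern is carved out by a small translate of $B$ or of $B'$ along $H$.
This contradicts $n+t>d+k$.

A maximal family of crossings whose normals are independent on $H$ thus has
fewer than $t$ members. The common kernel of these normals in $H$ is the
required subspace.
\end{proof}

Given an inner product, let $\mathrm O(H)$ be the group of orthogonal maps of
$\R^d$ that fix $H^\perp$ pointwise.

\begin{lem}
\label{common}
There is an inner product on $\R^d$ such that each layer of $K$ is invariant
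under $\mathrm O(H)$ for some large subspace $H\subset V$, which may depend on
the layer.
\end{lem}

\begin{proof}
By Lemma \ref{smooth} the norm is Euclidean on a large subspace $L_0\subset V$.
Extend its inner product to $\R^d$. Fix $x_0\in\inter K$, and apply Lemma
\ref{smooth} to the layer through $x_0$, with origin $x_0$. We obtain a
projection $\psi$ of $V$ onto a large subspace $L_1$, on which the gauge is
given by an inner product $q$.

Put $L_2=L_0\cap L_1$. Choose $y,w\in L_2$ with $q(y,y)=\ip{w}{w}=1$ such that
$q(y,\cdot)$ and $\ip{w}{\cdot}$ are independent on $L_2$. Let $x=x_0+y$ and
$v=x-w$. Then $\|x\|=1$. Also $\|v\|<2$, for otherwise $x$ and $-w$ would have a
common norming functional, whose restriction to $L_2$ would equal
$-\ip{w}{\cdot}$ and be a multiple of $q(y,\cdot)$.

Lemma \ref{smooth}, applied to the layer through $v/2$ with origin $v/2$, gives
a coset of a large subspace that cuts $K$ in an ellipsoid centred at $v/2$. The
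ball $K+v=v-K$ cuts this coset in the same ellipsoid. So Lemma \ref{crossing}
applies to $K$ and $K+v$. Intersect the subspace that it provides with $L_2$ and
with the kernels of $q(y,\cdot)$ and $\ip{w}{\cdot}$, and call the result $L_3$.

In the coset $x+L_2$, the boundaries of $K$ and $K+v$ are two ellipsoids that
meet transversally at $x$. For each $h\in L_3$ there is therefore a curve of
crossings $x+\eps h+o(\eps)$ in this coset. On $L_3$ its two normals are
proportional to $q(h,\cdot)+o(1)$ and $\ip{h}{\cdot}+o(1)$. Hence $q(h,\cdot)$
and $\ip{h}{\cdot}$ are dependent on $L_3$ for every $h\in L_3$, which means
that $q$ is a multiple of our inner product there.

Let $N$ be the sum of $\ker\psi$ and the $q$-orthogonal complement of $L_3$ in
$L_1$. Then $V=L_3\oplus N$, and for $h\in L_3$ and $u\in N$ the membership of
$x_0+h+u$ in $K$ depends only on $|h|$ and $u$. We may take
$H=L_3\cap(N+\R x_0)^\perp$.
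\end{proof}

Fix this inner product and one such subspace for each layer, and write $H_x$ for
the subspace belonging to the layer through $x\in\inter K$. The coset $x+H_x$
cuts $K$ in a Euclidean ball centred in $H_x^\perp$. Let $\pi(x)>0$ be its
squared radius minus the squared distance from $x$ to its centre. Equivalently,
\begin{equation}
\label{chord}
x+\sqrt{\pi(x)}\,w\in\bd K\quad\text{whenever }w\in H_x,\ |w|=1,\ w\perp x.
\end{equation}
One $w$ serves for any three given points, so $\sqrt\pi$ is even and concave. In
particular $\pi$ is locally Lipschitz. For $y\in H_x$ we have
\begin{equation}
\label{power}
\pi(x+y)=\pi(x)-2\ip{x}{y}-|y|^2.
\end{equation}
We use this formula to extend $\pi$ along $x+H_x$. The extension vanishes
exactly where this coset meets $\bd K$.

For $w$ as in \eqref{chord} and small $h\in V\cap w^\perp$, the points
$x+h+\sqrt{\pi(x+h)}\,w$ trace out part of the boundary of a smooth layer. Since
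also $\pi(x+h+\tau w)=\pi(x+h)-\tau^2$, the function $\pi$ is differentiable
along $V$. Write $\nabla\pi(x)\in V$ for its gradient along $V$. Then
$\nabla\pi(x+y)=\nabla\pi(x)-2y$ for $y\in H_x$. If $x+y\in\bd K$, this vector
is nonzero and its negative is the outer normal of the layer.

For a ball $B=c+rK$ and $x\in\inter B$, put $\pi_B(x)=r^2\pi((x-c)/r)$ and
$H_{B,x}=H_{(x-c)/r}$. The same statements hold for $B$, with $x-c$ in place of
$x$ in the inner products.

\begin{lem}
\label{differences}
Let $X\subset\inter K$ be compact. For every ball $B$ sufficiently close to $K$,
the vectors $\nabla\pi_B(x)-\nabla\pi(x)$ with $x\in X$ span a space of
dimension $O(k)$.
\end{lem}

\begin{proof}
Say that balls $B$ and $B'$, with centres $c$ and $c'$, are \emph{linked} at a
common interior point $x$ if there is a vector $w\in H_{B,x}\cap H_{B',x}$ with
$|w|=1$, $w\perp x-c$, and
\begin{equation}
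\label{linked}
|\pi_{B'}(x)-\pi_B(x)|<2\sqrt{\pi_B(x)}\,|\ip{c'-c}{w}|.
\end{equation}
By \eqref{power}, $\pi_{B'}$ then has opposite signs at the two points
$x\pm\sqrt{\pi_B(x)}\,w$ of $\bd B$. So in the coset $x+(H_{B,x}\cap H_{B',x})$
the two boundaries share a sphere of positive radius that spans a hyperplane.

In particular, if $B$ and $B'$ are linked somewhere, then Lemma \ref{crossing}
provides a large subspace $H$. Let $x$ be any point at which they are linked. At
the points $x+y$ of the shared sphere the normals are $2y-\nabla\pi_B(x)$ and
$2y-\nabla\pi_{B'}(x)$. If their difference were nonzero on $H$, the
restrictions of the first normal to $H$ would all be multiples of that
difference. This is impossible, since the shared sphere contains a circle
parallel to $H$. We conclude that the vectors
$\nabla\pi_B(x)-\nabla\pi_{B'}(x)$, over all $x$ at which $B$ and $B'$ are
linked, span a space of dimension at most some $\kappa=O(k)$.

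Now suppose that there are balls $B_\nu\to K$, with centres $c_\nu$, and points
$x_{j,\nu}\in X$ for $1\leqslant j\leqslant2\kappa+1$, such that for each $\nu$
the vectors $\nabla\pi_{B_\nu}(x_{j,\nu})-\nabla\pi(x_{j,\nu})$ are independent.
Passing to a subsequence, we may assume that $x_{j,\nu}\to x_j$ and that the
large subspaces
\[
H_{K,x_{j,\nu}}\cap H_{B_\nu,x_{j,\nu}}\cap\{x_{j,\nu},c_\nu\}^\perp
\]
converge to large subspaces $S_j$. Since $\dim S_j>2\kappa+1$, we may choose
$v\in V$ orthogonal to every $\nabla\pi(x_j)$ but to none of the $S_j$. Pick
$w_j\in S_j$ with $|w_j|=1$ and $\ip{v}{w_j}\neq0$.

For $B'=K+\delta v$ we have $H_{B',x}=H_{K,x}$ and
$\pi_{B'}(x_j)-\pi(x_j)=o(\delta)$. So we may fix $\delta>0$ such that each
$x_j$ is interior to $B'$ and the inequality \eqref{linked} holds with $B=K$,
$x=x_j$ and $w=w_j$. By continuity, for large $\nu$ both $K$ and $B_\nu$ are
linked with $B'$ at every $x_{j,\nu}$. Our $2\kappa+1$ independent vectors then
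lie in the sum of two spaces of dimension at most $\kappa$, a contradiction.
\end{proof}

\begin{lem}
\label{revolution}
There are linear coordinates $(y,z)\in\R^m\times\R^{d-m}$ with $d-m=O(k)$, a
bounded symmetric open convex set $Z$, and a positive continuous function $P$ on
$Z$, such that
\[
\inter K=\{(y,z): z\in Z,\ |y|^2<P(z)\}.
\]
\end{lem}

\begin{proof}
Let $\Pi(x,r)=r^2\pi(x/r)$ on the open convex cone $\Gamma=\{\|x\|<r\}$ in
$\R^{d+1}$. We claim that for every $e\in\R^{d+1}$ there is a large subspace
$W_e\subset V$ such that, in the sense of distributions on $\Gamma$,
\begin{equation}
\label{pde}
\partial_e\partial_w\Pi=0\qquad\text{for all }w\in W_e.
\end{equation}
Indeed, $\Pi((x,1)+\eps e)=\pi_{B_\eps}(x)$ for balls $B_\eps$ that tend to $K$.
Apply Lemma \ref{differences} to an exhaustion of $\inter K$ by compact sets
$X_\nu$. By homogeneity, we get positive numbers $\eps_\nu\to0$ and large
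subspaces $W_\nu\subset V$ such that
\[
\eps_\nu^{-1}\bigl(\Pi((x,r)+\eps_\nu re)-\Pi(x,r)\bigr)
\]
has zero derivative along $W_\nu$ on the cone over $X_\nu$. These functions tend
to $r\,\partial_e\Pi$ as distributions, so any subsequential limit of the
$W_\nu$ serves as $W_e$.

Next we choose $e$. Distributions on $\Gamma$ modulo polynomials form a module
over $\R[\partial_1,\dotsc,\partial_{d+1}]$. Let $\mathscr M$ be the submodule
generated by $\Pi$. The zero divisors on a finitely generated module over a
Noetherian ring lie in finitely many prime ideals, each of which annihilates a
nonzero element \cite[Theorem 3.1]{eisenbud}. For $\mathscr M$, none of these
ideals contains all the $\partial_i$, because a distribution on $\Gamma$ with
polynomial gradient is a polynomial. So $\partial_e$ is injective on
$\mathscr M$ for every $e$ outside finitely many proper subspaces. For such an
$e$, \eqref{pde} shows that $\partial_w\Pi$ is a polynomial for each $w\in W_e$.
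It is homogeneous of degree one and odd in $x$, so it is a linear function of
$x$.

Put $W=W_e\cap H_0$, where $H_0$ belongs to the layer through the origin. There
is a linear map $\psi\colon\R^d\to W$ with $\partial_w\pi(x)=-2\ip{w}{\psi x}$
for $w\in W$ and $x\in\inter K$. By \eqref{power} at the origin, $\psi$ is the
identity on $W$. In the coordinates $y=\psi x$ and $z=x-\psi x$ we therefore
have $\pi=P(z)-|y|^2$ on $\inter K$, where $P$ is positive and continuous on the
projection $Z$ of $\inter K$.

Finally, fix $z\in Z$ and a point $x\in\inter K$ above it. The section
$S=\{y:(y,z)\in K\}$ is a smooth convex body contained in the ball
$|y|^2\leqslant P(z)$. Let $y$ be a boundary point of $S$ whose normal does not
vanish on the nonzero subspace $W\cap H_x$. A line through $y$ parallel to
$W\cap H_x$ enters the interior of $S$, and by \eqref{power} the function $\pi$
tends to zero as we approach $y$ along it. Hence $|y|^2=P(z)$, and $S$ and the
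ball have the same supporting hyperplane at $y$. Their support functions thus
agree on a dense set of directions, so they are equal.
\end{proof}

\section{Establishing that the profile is a polynomial}

So far our arguments have compared two balls at a time. To determine $P$ and $Z$
we will share the patterns among $O(k)$ balls, using a result of Ram\'irez
Alfons\'in \cite{ramirez} on a problem of McMullen. It states that for
$p\geqslant2$ there are $2p+\lceil(p+1)/2\rceil$ points in general position in
$\R^p$ that cannot be mapped onto the vertices of a convex polytope by a
projective transformation sending none of them to infinity.

\begin{lem}
\label{mcmullen}
For $n\geqslant3$ there are vectors $\mu_1,\dotsc,\mu_{3n}$ spanning $\R^n$ such
that, for every choice of signs $\sigma_i$, one of the vectors $\sigma_i\mu_i$
is interior to the convex cone that they generate.
\end{lem}

\begin{proof}
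Take the points above with $p=n-1$, of which there are at most $3n$, and append
a coordinate $1$ to each. Any $n$ of the resulting vectors are independent. If
the signed vectors lie in an open half-space through the origin, a cross-section
of their rays is a projective image of the points. One of its points is not a
vertex, and by general position it is interior to the convex hull. Otherwise the
signed vectors have a nonzero nonnegative dependence. This involves at least
$n+1$ of them, so their cone is $\R^n$. Repeating vectors brings their number to
$3n$.
\end{proof}

We keep the coordinates of Lemma \ref{revolution}, and set $M=d+k+1$ and
$n=M-m+2$. Then $3\leqslant n=O(k)$, and we may assume that $9n\leqslant M$. Let
$e_1,\dotsc,e_M$ be the standard basis of $\R^M$.

Both remaining lemmas use the following construction. Suppose that we are given
$\eta>0$, points $z_1,\dotsc,z_M$ with $P(z_j)\geqslant2\eta^2$, and a linear
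surjection $T\colon\R^M\to\R^n$. Choose $g_j\in\R^{m-2}$ so that
$c\mapsto(\ip{g_j}{c})_j$ is an isometry onto $\ker T$. Then
$|g_j|\leqslant1$. For $c\in\R^{m-2}$ with $|c|\leqslant\eta$, put
\[
y_j=\Bigl(\eta g_j,\sqrt{P(z_j)-\eta^2-\eta^2|g_j|^2},\,0\Bigr),\qquad
\tilde c=\Bigl(c,\,0,\sqrt{\eta^2-|c|^2}\Bigr).
\]
Then $|y_j-\tilde c|^2=P(z_j)-\lambda_j$, where $\lambda_j=2\eta\ip{g_j}{c}$. So
the open ball with centre $(\tilde c,v)$ and radius $r$ contains $(y_j,z_j)$ if
and only if
\begin{equation}
\label{test}
z_j\in v+rZ\quad\text{and}\quad\lambda_j+P_{v,r}(z_j)-P(z_j)>0.
\end{equation}
Here $\lambda$ may be any vector of $\ker T$ with $|\lambda|\leqslant2\eta^2$.
Since $M>\vc(K)$, the conditions \eqref{test} cannot produce every pattern.

\begin{lem}
\label{polynomial}
The function $P$ is a polynomial of rank at most $6n$.
\end{lem}

\begin{proof}
Let $X\subset Z$ be compact, and define $\eta$ by $2\eta^2=\min_XP$. For $(v,r)$
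in a neighbourhood of $(0,1)$ we have $X\subset v+rZ$ and
$|P_{v,r}-P|\leqslant\eta^2/\sqrt M$ on $X$. Suppose that $6n$ of these
functions $P_{v,r}-P$ are linearly independent on $X$. Choose
$z_1,\dotsc,z_M\in X$ so that they are already independent on
$z_1,\dotsc,z_{6n}$, and label their vectors of values $o_i^+$ and $o_i^-$, for
$1\leqslant i\leqslant3n$. These vectors have length at most $\eta^2$, and with
the $e_j$ for $j>6n$ they form a basis of $\R^M$. For $\eps>0$ define $T$ by
\[
To_i^\pm=\pm\eps\mu_i,\qquad Te_{6n+i}=\mu_i,\qquad Te_j=0\quad(j>9n).
\]

Let $\sigma$ be a pattern. By Lemma \ref{mcmullen}, some $\pm\mu_i$ is a
combination of all the vectors $\sigma_{6n+l}\mu_l$ with strictly positive
coefficients. So $To_i^\pm=T(\eps u)$ for a vector $u$ that does not depend on
$\eps$, has the signs of $\sigma$ in the coordinates $6n+1,\dotsc,9n$, and
vanishes elsewhere. Fix $\eps$ so that $\eps|u|<\eta^2$ for all $\sigma$. As the
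$\mu_l$ span $\R^n$, we can perturb $\eps u$ to a vector $u'$ that has the same
image, has length less than $\eta^2$, and has the signs of $\sigma$ in every
coordinate. Then $\lambda=u'-o_i^\pm$, together with the pair $(v,r)$ belonging
to $o_i^\pm$, produces $\sigma$ in \eqref{test}. This is a contradiction. So the
functions $P_{v,r}$ with $(v,r)$ near $(0,1)$ span a space of dimension at most
$6n$ on $X$.

The rest is a standard argument. Let $\mathscr E=\sum z^i\partial_i$, and let
$\mathscr F$ be the span of the distributions $\partial^\alpha\mathscr E^jP$ on
$Z$. Up to sign, these are the derivatives of $P(e^\tau(z-v))$ with respect to
$(v,\tau)$ at the origin. So $\mathscr F$ has dimension at most $6n$ on the
interior of each $X$, and hence on $Z$. It is invariant under $\mathscr E$ and
the $\partial_i$, because $\mathscr E\partial_i=\partial_i(\mathscr E-1)$. The
same identity shows that, after complexification, $\partial_i$ maps the
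generalized eigenspace of $\mathscr E$ with eigenvalue $\gamma$ into the one
with eigenvalue $\gamma-1$. There are at most $6n$ eigenvalues, so all
derivatives of $P$ of order $6n$ vanish. Thus $P$ is a polynomial, and by
Taylor's formula every $P_{v,r}$ lies in $\mathscr F$.
\end{proof}

\begin{lem}
\label{slabs}
There are fewer than $6n$ linear functionals $\ell_i$, with $|\ell_i|<1$ on $Z$,
such that every point of $\bd Z$ at which $P>0$ lies on one of the hyperplanes
$\ell_i=1$.
\end{lem}

\begin{proof}
Points with a unique supporting hyperplane are dense in $\bd Z$. It is therefore
enough to rule out $6n$ such points $z_1,\dotsc,z_{6n}$ with $P(z_j)>0$ and with
distinct supporting hyperplanes $\ell_j=1$. Suppose that they exist, and put
$z_j=0$ for $j>6n$. By uniqueness there is a $\gamma<1$ with
$\ell_i(z_j)<\gamma$ for all distinct $i,j\leqslant6n$. For small $\eps>0$ and
$j\leqslant6n$, the set $-\eps z_j+(1+\eps\gamma)Z$ then contains all of our
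points except $z_j$, while $(1+\eps)Z$ contains them all. Define $T$ by
\[
Te_{2i-1}=\mu_i,\qquad Te_{2i}=-\mu_i,\qquad Te_j=0\quad(j>6n).
\]

Let $\sigma$ be a pattern, and choose $i$ such that $\mu=\sigma_{2i-1}\mu_i$ is
interior to the cone generated by the vectors $\sigma_{2l-1}\mu_l$. If
$\sigma_{2i-1}=\sigma_{2i}$, let $\sigma'=\sigma$. Otherwise obtain $\sigma'$ by
changing the negative one of these two signs to $1$. In either case the vectors
$\sigma'_jTe_j$ include $-\mu$ and all the generators of that cone, so they
generate $\R^n$. Hence some $\lambda\in\ker T$ has the signs of $\sigma'$ in
every coordinate, and we may scale it to be as short as we need.

Let $v+rZ$ be the set above that omits the point whose sign was changed, or
$(1+\eps)Z$ if no sign was changed. When $\eps$ is small enough that
$|P_{v,r}(z_j)-P(z_j)|<|\lambda_j|$ for all $j$, the conditions \eqref{test}
produce $\sigma$. Since $\sigma$ was arbitrary, this is a contradiction.
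\end{proof}

By Lemmas \ref{revolution}, \ref{polynomial} and \ref{slabs}, the set
\eqref{model} contains $\inter K$ and contains no point of $\bd K$. This proves
our main theorem.

\begin{thm}
\label{main}
There is an absolute constant $C$ with the following property. Let $K$ be the
unit ball of a piecewise smooth norm on $\R^d$, and suppose that $\vc(K)=d+k$
with $d\geqslant Ck$. Then in suitable linear coordinates $\inter K$ is a
connected component of a set of the form \eqref{model}, where $P$ is a
polynomial, and $d-m$, $s$ and the rank of $P$ are all at most $Ck$.
\end{thm}

It follows that for many natural norms the VC dimension exceeds the Euclidean
value by a constant factor. The last case below includes every piecewise smooth
non-Euclidean norm that is invariant under permutations and sign changes of the
coordinates.

\begin{cor}
There is an absolute constant $c>0$ such that a piecewise smooth norm on $\R^d$
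has $\vc(K)\geqslant(1+c)d$ in each of the following cases: $K$ is not
semialgebraic; the group of linear isometries is finite; or that group acts
irreducibly and the norm is not Euclidean.
\end{cor}

\begin{proof}
We may assume that $C\geqslant1$. Take $c=1/(3C)$ and suppose that
$\vc(K)<(1+c)d$. Theorem \ref{main} shows that $K$ is semialgebraic and is
invariant under the rotations of a subspace $W$ with $\dim W>2d/3>2$. This
settles the first two cases.

In the third case, use an inner product invariant under the isometry group. The
group contains $\mathrm O(W)$, and hence $\mathrm O(gW)$ for every isometry $g$,
and $W\cap gW\neq0$. If subspaces $W_1$ and $W_2$ share a nonzero vector $e$,
then $\mathfrak{so}(W_1)+\mathfrak{so}(W_2)$ contains $e\wedge(W_1+W_2)$, which
generates the Lie algebra $\mathfrak{so}(W_1+W_2)$. By irreducibility the
subspaces $gW$ span $\R^d$. So the group contains every rotation, and the norm
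is Euclidean.
\end{proof}

\end{document}
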